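# Noise-driven Crystalline Curvature Flow of Circular Formations under Sampled Bearing-only Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Lin, Peng, Chen and Lee stabilize the angles of a ring of vehicles by moving each vehicle along its bisector according to the sign of its angle error. This paper asks what the ring does after it has converged, if the sign is read from noisy samples taken with period $h$. We consider identical vehicles that start in an equiangular polygon, step exactly along their bisectors, and use a random speed command that is unbiased at the target. We prove that as $h\to0$, on the time scale $1/h$ and until neighbors meet, the polygon follows crystalline curvature flow with a nonlocal term and a white noise common to all sides. Up to the unit of time, this limit depends on the controller and the noise through one number $d$. For a convex polygon, the limit almost surely ends in a collision if $d<2$, and almost surely avoids collision and becomes regular if $d\ge2$. The sign law, with symmetric noise entering only the sign, has $d<1$ however weak the noise is. A one-bit variant calibrated to Gaussian noise attains every $d$. With a bias of order $h$, its limit drives a convex ring to a regular polygon whose side length has any prescribed mean and arbitrarily small variance, although no distance is measured.

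**Index Terms:** Bearing-only measurement; Bessel process; crystalline curvature flow; diffusion limit; formation drift

## I. Introduction

A vehicle that sees only the directions of two neighbors can regulate the angle between them by moving along its bisector. This idea was used for triangles in [3] and for rings of any size in [1], [2], [4]. The law of [1] needs only the sign of the angle error. It converges locally in finite time without collisions, and its command vanishes at the target.

The angles of a ring of $n$ vehicles leave its scale and $n-3$ shape parameters free, and [1] regards these as beyond the reach of the controller. Later work fixes the shape through a rigid set of angles or bearings [5], [6]. It obtains the scale from the known size of the robots [7] or from a persistently exciting reference motion [8].

Since nothing holds the free parameters in place, small effects can accumulate in them. Persistent measurement mismatches are known to set formations in motion [9], and they can shrink a bearing-based formation until vehicles collide [10]. Those effects are of first order and disappear with the mismatch. The sign law raises a different question. When its input is sampled and noisy, every vehicle keeps stepping in and out at full speed, even if the noise is weak and unbiased. Do these steps cancel, and if not, where do they take the formation?

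We answer this question for equiangular targets, under the idealization that noise affects the signed length of a step but not its line of motion. Let $h$ be the sampling period.

1. As $h\to0$, on the time scale $1/h$, the sides keep their directions. Each moves inward at a speed inversely proportional to its length, plus a random offset common to all sides (Theorem 1). The first term is the crystalline curvature flow of Angenent and Gurtin [11] and Taylor [12].
2. For convex rings and unbiased commands, the limit has a sharp threshold. It ends in a collision if an explicit number $d$ is less than $2$. Otherwise it never collides, and the differences between its side lengths tend to zero (Theorems 2 and 3).
3. The law of [1], with symmetric noise in the sign, lies on the colliding side. A calibrated one-bit law lies on the other side. In the limit it selects both the regular shape and, to any desired accuracy in probability, a prescribed size (Section V).

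The long-time results concern the limit process: $h$ tends to zero first, with the noise distribution fixed.

Katzenberger [13] gave the general theory of noise-induced motion along a manifold of equilibria; see [14] for a discrete-time application. We give a direct proof by perturbed test functions [15]. To our knowledge, the identification of the limit and the analysis of its behavior are new. Short-time existence for crystalline flow with white-noise forcing is due to Chambolle and Novaga [16], and a random crystalline algorithm was designed in [17] to approximate curvature flow. The closest long-time study is [18], which treats smooth curves with a different nonlocal term and proves infinite lifetime under a symmetry assumption. As in [18], we use the isoperimetric deficit and the entropy and Wirtinger argument of Gage and Hamilton [19].

Section II collects geometric and probabilistic facts, and Section III defines the sampled system. The limit is derived and analyzed in Section IV. Section V applies the results to two control laws, and Section VI concludes.

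## II. Notations and Preliminaries

### A. Notations

The plane is identified with $\mathbb C$, and vehicle indices are read modulo $n\ge3$. For positions $z\in\mathbb C^n$ put
$$\ell_j=|z_{j+1}-z_j|,\qquad g_j=(z_{j+1}-z_j)/\ell_j,\qquad y_j=1/\ell_j,\qquad L=\textstyle\sum_j\ell_j .$$
A bar denotes the average over $j$, and $\mathbf 1$ is the all-ones vector. The turning angle $\kappa_j\in(-\pi,\pi]$ is defined by $g_j=e^{\mathrm i\kappa_j}g_{j-1}$. Up to reflection, the angle $\theta_j$ of [1] is $\pi-\kappa_j$. Positive constants $c,C$ may change from line to line.

### B. Equiangular Polygons

Fix an integer $1\le w<n/2$ and put
$$\kappa=2\pi w/n,\qquad a=\tan(\kappa/2),\qquad \delta_j=\kappa_j-\kappa .$$
Let $\mathcal O$ be the open set of polygons with all $\ell_j>0$, all $\kappa_j\in(0,\pi)$, and $\sum_j\delta_j=0$. The target set is $\mathcal M=\{z\in\mathcal O:\delta=0\}$. Its elements are convex if $w=1$ and are star polygons otherwise.

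On $\mathcal O$ let $N_j=(g_j-g_{j-1})/|g_j-g_{j-1}|$ be the unit bisector, and define
$$U_j=\frac{N_j}{\cos(\kappa_j/2)}=\Big(\mathrm i+\tan\frac{\kappa_j}2\Big)g_j=\Big(\mathrm i-\tan\frac{\kappa_j}2\Big)g_{j-1}. \tag{1}$$
For $z\in\mathcal M$ and $x\in\mathbb R^n$ define $P(x)\in\mathbb C^n$ by
$$P(x)_j=U_j\Big(\frac{x_j+x_{j-1}}2+\mathrm i\,\frac{x_j-x_{j-1}}{2a}\Big). \tag{2}$$
By (1), the components of $P(x)_j$ along the inner normals $\mathrm ig_j$ and $\mathrm ig_{j-1}$ are $x_j$ and $x_{j-1}$. So $z+P(x)$ arises from $z$ by shifting the line of side $j$ inward by $x_j$. Taking tangential components shows that its signed side lengths are
$$\ell+2a(K-I)x,\qquad (Kx)_j=\frac{2x_j-x_{j-1}-x_{j+1}}{4\sin^2(\kappa/2)}. \tag{3}$$
Crystalline curvature flow is the motion in which $\dot x_j$ is a fixed positive multiple of $y_j$.

### C. Standard Facts

We use Donsker's theorem, the Skorokhod representation and the following facts; see [20], [21] for the first two. Throughout, $B$ is a standard Brownian motion.

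**(F1)** A continuous local martingale that is bounded below converges almost surely. A nonnegative continuous local supermartingale $Y$ with deterministic $Y_0$ satisfies $\mathbb P(\sup Y\ge u)\le Y_0/u$.

**(F2)** For $d\ge2$, $\lambda\ge0$ and $\tilde R_0>0$, the equation
$$\mathrm d\tilde R=\Big(\frac{d-1}{2\tilde R}-\lambda\Big)\mathrm d\tau-\mathrm dB$$
has a positive solution for all time. It is dominated by the Bessel process of dimension $d$ (the case $\lambda=0$), so $\tilde R^2=O(\tau\log\log\tau)$ almost surely. If $\lambda>0$, it converges in law to the density proportional to $u^{d-1}e^{-2\lambda u}$.

**(F3)** (Discrete Wirtinger inequality.) If $v_0=v_m=0$, then
$$\sum_{j=0}^{m-1}(v_{j+1}-v_j)^2\ge4\sin^2\frac{\pi}{2m}\sum_{j=0}^{m} v_j^2 .$$

## III. Problem Statement

### A. Sampled Control Law

At step $k$, vehicle $j$ computes a signed speed $F(\kappa_j^k,\nu_j^k)$ and holds its velocity for a time $h$. The noises $\nu_j^k$ are independent and identically distributed. Neither their law nor $F$ depends on $h$.

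**Assumption 1.** The initial formation $z^0$ belongs to $\mathcal M$.

**Assumption 2.** The function $F$ is bounded and measurable, and $s^2:=\mathbb EF(\kappa,\nu)^2>0$. For $\vartheta$ near $\kappa$, the mean command $\mu(\vartheta)=\mathbb EF(\vartheta,\nu)$ is of class $C^3$, and
$$\mu(\kappa)=0,\qquad \mu'(\kappa)>0,\qquad \mathbb E|F(\vartheta,\nu)-F(\kappa,\nu)|\le C|\vartheta-\kappa| .$$

Define
$$\eta=hs\cos\frac\kappa2,\qquad \gamma=\frac{\mu'(\kappa)}s,\qquad b=\frac{\mu''(\kappa)}{\mu'(\kappa)},\qquad d=1-\frac{nb}{2a}. \tag{4}$$
We allow a deliberate bias of order $h$, described by a constant $\beta\ge0$. The closed loop is
$$z_j^{k+1}=z_j^k+h\big(F(\kappa_j^k,\nu_j^k)+\beta s\eta\big)N_j(z^k), \tag{5}$$
frozen if it leaves $\mathcal O$. We study it in the slow time $\tau=k\eta^2$. One unit of $\tau$ is a physical time $h/\eta^2$, which is of order $1/h$.

The law of [1] is $\dot z_j=\operatorname{sgn}(\cos\kappa-\cos\kappa_j)(g_j-g_{j-1})$. With a noisy angle inside the sign, it corresponds to $\beta=0$ and
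$$F(\vartheta,\nu)=2\sin(\vartheta/2)\operatorname{sgn}\big(\cos\kappa-\cos(\vartheta+\nu)\big). \tag{6}$$
Assumption 2 is checked for (6) in Section V.

### B. Error Dynamics

Let $X_j$ be the vector field on $\mathcal O$ that moves only vehicle $j$, with velocity $U_j$. Write $\partial_j$ for the derivative along $X_j$, and $X=\sum_jX_j$. Let $\Lambda$ be the weighted Laplacian of the ring, defined by $v^{\mathrm T}\Lambda v=\sum_jy_j(v_{j+1}-v_j)^2$.

**Lemma 1.** On $\mathcal O$ we have $\partial_j\delta_l=-\Lambda_{lj}$. On $\mathcal M$ we have
$$X=P(\mathbf 1),\qquad \sum_j\partial_jX=0,\qquad \sum_j\partial_jX_j=-P(ay). \tag{7}$$

*Proof.* By (1), $\partial_j\arg g_j=-y_j$ and $\partial_j\arg g_{j-1}=y_{j-1}$, while the other bearings are fixed. This gives the first claim. It also shows that all bearings, and hence $X$, are constant along $X$. The identity $X=P(\mathbf 1)$ follows from (2). Finally, differentiating the modulus and argument of $U_j$ on $\mathcal M$ gives
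$$\partial_jU_j=-U_j\Big(\frac a2(y_j+y_{j-1})+\frac{\mathrm i}2(y_j-y_{j-1})\Big)=-P(ay)_j .\qquad\blacksquare$$

**Remark 1.** The last identity in (7) is the source of the curvature flow. To leading order, a straight step $\pm\eta X_j$ departs from the flow of $X_j$ by $-\frac12\eta^2\partial_jX_j$, whichever sign is taken. These departures add up to $\eta^2P(ay/2)$.

Write (5) as
$$z^{k+1}=z^k+\eta\sum_j\xi_j^kX_j(z^k),\qquad \xi_j=\frac{\cos(\kappa_j/2)}{\cos(\kappa/2)}\Big(\frac{F(\kappa_j,\nu_j)}s+\beta\eta\Big).$$
The variables $\chi_j^k=F(\kappa,\nu_j^k)/s$ are bounded, independent and identically distributed, with mean $0$ and variance $1$. Let $\mathbb E_k$ denote expectation given the noises before step $k$. Under $\mathbb E_k$ the $\xi_j^k$ are independent. For small $\delta$, Assumption 2 gives
$$\begin{aligned}
\mathbb E_k\xi_j&=\gamma\delta_j+\tfrac12\gamma(b-a)\delta_j^2+\beta\eta+O(|\delta|^3+\eta|\delta|),\\
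\mathbb E_k\xi_j^2&=1+O(|\delta|+\eta),\qquad \mathbb E_k|\xi_j-\chi_j|^2=O(|\delta|+\eta).
\end{aligned} \tag{8}$$

## IV. Analysis of Formation Drift and Behavior

### A. Size of the Angle Errors

Fix $T>0$ and a small $\rho>0$, and let
$$\Omega=\{z:\ \rho\le\ell_j\le1/\rho,\ |g_j-g_j(z^0)|\le\epsilon\ \text{ for all }j\}.$$
Here $\epsilon>0$ is small and independent of $h$. The set $\Omega\subset\mathcal O$ is compact modulo translations. Let $k_*$ be the smaller of $\lceil T/\eta^2\rceil$ and the first $k$ with $z^k\notin\Omega$. In Sections IV-A to IV-D, one-step estimates refer to $k<k_*$, and constants are independent of small $h$.

Let $G$ be smooth on $\mathcal O$ with translation-invariant derivative, and put $\Delta G=G(z^{k+1})-G(z^k)$. Taylor's formula and (8) give
$$\mathbb E_k\Delta G=\eta\sum_j\Big(\gamma\delta_j+\frac{\gamma(b-a)}2\delta_j^2+\beta\eta\Big)\partial_jG+\frac{\eta^2}2\sum_jG''(X_j,X_j)+O(\mathcal E), \tag{9}$$
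where $\mathcal E=\eta|\delta|^3+\eta^2|\delta|+\eta^3$.

Call a random sequence $Y^k$ *negligible* if $\mathbb E\max_{k\le k_*}|Y^k|^2\le C\eta^{1/2}$.

**Lemma 2.** The following are negligible:

(i) the sequence $\delta^k$;

(ii) partial sums of terms that are $O(\mathcal E)$;

(iii) martingales starting at $0$ whose increments have conditional variance $O(\eta^2(|\delta|+\eta))$.

*Proof.* We have $|\Delta\delta|\le C\eta$, and by (9) and Lemma 1,
$$\mathbb E_k\Delta\delta=-\eta\gamma\Lambda\delta+O(\eta|\delta|^2+\eta^2).$$
Since $\delta\perp\mathbf 1$, we have $\delta^{\mathrm T}\Lambda\delta\ge c|\delta|^2$ on $\Omega$. Also $|\delta|\le C\epsilon$ there. For small $\epsilon$, Taylor's formula and Young's inequality therefore yield
$$\mathbb E_k|\delta^{k+1}|^8\le(1-2c\eta)|\delta^k|^8+C\eta^2(|\delta^k|+\eta)^6\le(1-c\eta)|\delta^k|^8+C\eta^5 .$$
As $\delta^0=0$, induction gives
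$$\mathbb E\big[|\delta^k|^8;\,k\le k_*\big]\le C\eta^4. \tag{10}$$
There are $O(\eta^{-2})$ steps, so $\mathbb E\max_{k\le k_*}|\delta^k|^8\le C\eta^2$, which implies (i). By (10), each term in (ii) has $L^2$ norm $O(\eta^{5/2})$, so the sum of their absolute values has $L^2$ norm $O(\eta^{1/2})$. In (iii) the expected total variance is $O(\eta^{1/2})$ by (10), and Doob's inequality applies. $\blacksquare$

### B. Averaging the Quadratic Terms

The errors are of order $\eta^{1/2}$, so the quadratic terms in (9) contribute to the limit. They can be replaced by explicit averages.

**Lemma 3.** If $Q$ is a smooth translation-invariant matrix function on $\mathcal O$, then the partial sums of
$$\eta\gamma\,\delta^{\mathrm T}Q\delta-\tfrac12\eta^2\operatorname{tr}(Q\Lambda)$$
along (5) are negligible.

*Proof.* It suffices to treat real $Q$. Since $\Lambda$ is symmetric, $\Lambda\mathbf 1=0$ and $\delta\perp\mathbf 1$, we may assume that $Q$ is symmetric and $Q\mathbf 1=0$. Then $S=\int_0^\infty e^{-u\Lambda}Qe^{-u\Lambda}\,\mathrm du$ is smooth and satisfies $\Lambda S+S\Lambda=Q$. For $G=\delta^{\mathrm T}S\delta$, Lemma 1 gives
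$$\partial_jG=-2(\Lambda S\delta)_j+O(|\delta|^2),\qquad G''(X_j,X_j)=2(\Lambda S\Lambda)_{jj}+O(|\delta|).$$
Hence (9) becomes
$$\mathbb E_k\Delta G=-\eta\gamma\,\delta^{\mathrm T}Q\delta+\tfrac12\eta^2\operatorname{tr}(Q\Lambda)+O(\mathcal E).$$
Sum this over the steps. Since $G=O(|\delta|^2)$ and $\Delta G=O(\eta|\delta|+\eta^2)$, the sequence $G(z^k)$, its martingale part and the summed remainders are all negligible by Lemma 2. $\blacksquare$

### C. Calculation of the Drift

Let $\Lambda^+$ be the pseudoinverse of $\Lambda$, and define
$$\Phi(z)=z+\sum_j(\Lambda^+\delta)_jX_j .$$
This smooth map fixes $\mathcal M$ pointwise, and $\Phi(z^k)-z^k$ is negligible. Lemma 1 and $\Lambda^+\Lambda=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ give
$$\partial_j\Phi=\frac Xn+\sum_lH_{jl}\delta_l,\qquad H_{jl}=\partial_j\Big(\sum_p\Lambda^+_{pl}X_p\Big). \tag{11}$$
Insert (11) into (9). The term $\eta\gamma\sum_j\delta_jX/n$ vanishes, leaving
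$$\mathbb E_k\Delta\Phi=\eta\gamma\Big(\sum_{j,l}H_{jl}\delta_j\delta_l+\frac{b-a}{2n}|\delta|^2X\Big)+\eta^2\Big(\beta X+\frac12\sum_j\Phi''(X_j,X_j)\Big)+O(\mathcal E).$$
Apply Lemma 3 to each coordinate and use $\operatorname{tr}\Lambda=2n\bar y$. Up to negligible sums, $\mathbb E_k\Delta\Phi$ may be replaced by $\eta^2W(z^k)$, where
$$W=\frac12\sum_{j,l}H_{jl}\Lambda_{jl}+\frac12\sum_j\Phi''(X_j,X_j)+\Big(\frac{b-a}2\bar y+\beta\Big)X .$$

To evaluate $W$ on $\mathcal M$, apply $\partial_j$ to (11) and sum over $j$:
$$\sum_j\Phi''(X_j,X_j)+\Phi'\sum_j\partial_jX_j=\frac1n\sum_j\partial_jX-\sum_{j,l}H_{jl}\Lambda_{jl}.$$
The vector $P(ay)$ is tangent to $\mathcal M$, so $\Phi'$ fixes it. By (7), the first two terms of $W$ thus add up to $P(ay)/2$. Consequently
$$W=P(V)\ \text{ on }\mathcal M,\qquad V_j=\frac a2y_j+\frac{b-a}2\bar y+\beta. \tag{12}$$

By (8) and (11), the difference $\Delta\Phi-(\eta/n)X\sum_j\chi_j^k$ has conditional second moment $O(\eta^2(|\delta|+\eta))$. Lemma 2(iii) applies to its martingale part. Altogether,
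$$z^k=z^0+\sum_{m<k}\Big(\eta^2W(z^m)+\frac\eta nX(z^m)\sum_j\chi_j^m\Big)+\text{negligible}. \tag{13}$$

### D. Main Convergence Result

From now on $P$ is taken at $z^0$. Define the *limit formation* $Z=z^0+P(x)$ by $x(0)=0$ and
$$\mathrm dx_j=\Big(\frac a{2\ell_j}+\frac{b-a}{2n}\sum_l\frac1{\ell_l}+\beta\Big)\mathrm d\tau+\frac1{\sqrt n}\,\mathrm dB, \tag{14}$$
where the side lengths are given by (3). The same $B$ drives all sides. Let $\zeta_r$ be the first time some side has length at most $r$. The drift is bounded and Lipschitz while all sides exceed $r$, so (14) has a unique solution up to the *collision time* $\zeta=\lim_{r\to0}\zeta_r$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Along any sequence $h\to0$, the systems (5) and the Brownian motion $B$ can be realized on one probability space so that, for all $T,r>0$,
$$\sup_{\tau\le T\wedge\zeta_r}\big|z^{\lfloor\tau/\eta^2\rfloor}-Z(\tau)\big|\longrightarrow0\quad\text{in probability}.$$

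*Proof.* Let $\mathcal P=z^0+P(\mathbb R^n)$. This is the linear space of polygons whose sides are parallel to those of $z^0$, with signed lengths allowed. Define $W^\rho$ on $\mathcal P$ by (12), with $y_j$ replaced by $1/\max(\ell_j,\rho/2)$. It is bounded and Lipschitz. For a continuous real path $\omega$, let $\Gamma\omega$ be the solution in $\mathcal P$ of
$$(\Gamma\omega)(\tau)=z^0+\int_0^\tau W^\rho(\Gamma\omega)\,\mathrm du+\frac{X(z^0)}{\sqrt n}\,\omega(\tau).$$
By Gronwall's inequality, $\Gamma$ is continuous for locally uniform convergence.

For $z\in\Omega$ and $p\in\mathcal P$ we have
$$|W(z)-W^\rho(p)|+|X(z)-X(z^0)|\le C|z-p|. \tag{15}$$
Indeed, the point $z'\in\mathcal P$ nearest to $z$ is within $C\epsilon$ of $z$. For small $\epsilon$ its sides exceed $\rho/2$, so $W(z')=W^\rho(z')$ and $X(z')=X(z^0)$. Both $|z-z'|$ and $|z'-p|$ are at most $|z-p|$, and (15) follows from the Lipschitz bounds.

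Let $B^\eta$ interpolate linearly the values $B^\eta(k\eta^2)=\eta n^{-1/2}\sum_{m<k}\sum_j\chi_j^m$. The path $\Gamma B^\eta$ moves by $O(\eta)$ per step, so the integral defining it differs from its Riemann sum by $O(\eta)$. Put
$$u_k=\mathbb E\max_{m\le k\wedge k_*}\big|z^m-(\Gamma B^\eta)(m\eta^2)\big|^2 .$$
Subtract the equation for $\Gamma B^\eta$ from (13). Using (15), the Cauchy–Schwarz inequality for the drift and Doob's inequality for the martingale, we get
$$u_k\le C\eta^{1/2}+C\eta^2\sum_{m<k}u_m .$$
Hence $u_k\le C\eta^{1/2}$ for all $k\le\lceil T/\eta^2\rceil$.

By Donsker's theorem and the Skorokhod representation, we may arrange that $B^\eta\to B$ locally uniformly almost surely, drawing the noises from their conditional law given $B^\eta$. Then
$$\max_{k\le k_*}\big|z^k-(\Gamma B)(k\eta^2)\big|\to0\quad\text{in probability}. \tag{16}$$
Consider the event that all sides of $Z$ stay in $[2\rho,1/(2\rho)]$ until $T\wedge\zeta_r$. On this event and time interval, $Z=\Gamma B$, and $Z$ keeps a fixed distance from the complement of $\Omega$. By (16), the probability that the event occurs and the chain leaves $\Omega$ by slow time $T\wedge\zeta_r$ tends to zero. The claim therefore holds on this event, whose probability tends to one as $\rho\to0$. $\blacksquare$

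### E. Formation Behavior

In this subsection all geometric quantities refer to $Z$. Put
$$R=\frac L{2a\sqrt n},\qquad J=\bar\ell\,\bar y-1=\frac1{n^2}\sum_{j<l}\frac{(\ell_j-\ell_l)^2}{\ell_j\ell_l}\ge0 .$$
By (3), $\mathrm dL=-2a\sum_j\mathrm dx_j$. With $d$ as in (4), this gives
$$\mathrm dR=\Big(\frac{(d-1)(1+J)}{2R}-\sqrt n\,\beta\Big)\mathrm d\tau-\mathrm dB. \tag{17}$$
If the sides start equal, they stay equal by uniqueness. For $\beta=0$, $R$ is then a Bessel process of dimension $d$. The next lemma controls $J$ for every convex initial shape.

**Lemma 4.** Let $w=1$, let $A$ be the enclosed area, and put $D=R^2-A/a$. Then $D$ is bounded above and below by positive multiples of $\sum_j(\ell_j-\bar\ell)^2$. On $[0,\zeta)$, along every sample path,
$$\dot D=-\frac n2J\le-\frac{cD}{R^2},\qquad \int_0^\zeta JR^{\alpha-2}\,\mathrm d\tau\le\frac4{n\alpha}D_0^{\alpha/2}\quad(0<\alpha\le1). \tag{18}$$

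*Proof.* From $\partial L/\partial x_j=-2a$ and $\partial A/\partial x_j=-\ell_j$ we get $\partial D/\partial x_j=(\ell_j-\bar\ell)/a$. So $D$ is unchanged by a common shift of all sides, and by (3) it is a quadratic form in $\ell-\bar\ell\mathbf 1$. This form is positive definite, because the regular $n$-gon uniquely maximizes area for a given perimeter. It follows that $J\ge cD/R^2$.

The terms of (14) common to all sides, including the noise, do not affect $D$. Hence
$$\dot D=\tfrac12\textstyle\sum_j(\ell_j-\bar\ell)y_j=-nJ/2 .$$
Since $D\le R^2$, we have $JR^{\alpha-2}\le-\frac2nD^{\alpha/2-1}\dot D$ while $D>0$, and $J=0$ when $D=0$. Integration completes the proof. $\blacksquare$

**Theorem 2.** Let $\beta=0$.

(i) If $d\le1$, or if $w=1$ and $d<2$, then $\zeta<\infty$ almost surely.

(ii) If $d<0$, then $\mathbb E\sup_{\tau<\zeta}R^2<\infty$ and
$$\mathbb E\zeta\le\frac{L_0^2}{4na^2|d|},$$
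with equality when $z^0$ is equilateral.

*Proof.* Itô's formula gives
$$\mathrm d(R^\alpha)=\frac\alpha2R^{\alpha-2}\big(\alpha+d-2+(d-1)J\big)\mathrm d\tau-\alpha R^{\alpha-1}\mathrm dB. \tag{19}$$

(i) Take $0<\alpha<\min(1,2-d)$. The integral of the term containing $J$ is bounded above, by its sign if $d\le1$ and by (18) otherwise. Therefore
$$R^\alpha(\tau)+c\int_0^\tau R^{\alpha-2}\,\mathrm du\le C-\alpha\int_0^\tau R^{\alpha-1}\,\mathrm dB .$$
The right side is a nonnegative local martingale, so it converges by (F1). Thus $R$ is bounded and $\int_0^\zeta R^{\alpha-2}\,\mathrm d\tau<\infty$ almost surely. Together these force $\zeta<\infty$.

(ii) With $\alpha=2-d>2$, (19) shows that $R^{2-d}$ is a local supermartingale. By (F1), $\sup R^2$ is integrable. With $\alpha=2$, it shows that $R^2+|d|\tau$ is a nonnegative local supermartingale, so $|d|\,\mathbb E\zeta\le R_0^2$. For an equilateral start, this last process is a local martingale with an integrable bound, and $R(\zeta_r)\to0$ as $r\to0$. Optional stopping gives equality. $\blacksquare$

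For $d\ge2$, equation (17) keeps the perimeter away from zero. To exclude the loss of individual sides we need one more estimate.

**Lemma 5.** Let $w=1$ and
$$q(v)=v^{\mathrm T}Kv-\Big(1+\frac2n\Big)\Big(|v|^2-\frac{(\mathbf 1^{\mathrm T}v)^2}n\Big).$$
For every $\epsilon>0$ there are $c,C>0$ such that $q(y)\ge c|y|^2-C$ for all polygons in $\mathcal M$ with $L\ge\epsilon$.

*Proof.* Consider such polygons, with fixed bearings, along which $|y|\to\infty$, $y/|y|\to v$ and $\ell/L\to\lambda$. By compactness it suffices to show that $q(v)>0$.

The vectors $v$ and $\lambda$ are nonnegative and satisfy
$$|v|=1,\qquad \textstyle\sum_j\lambda_j=1,\qquad \sum_j\lambda_jg_j=0,\qquad v_j\lambda_j=\lim 1/(L|y|)=0 .$$
So the bearings $g_j$ with $v_j=0$ do not lie in an open half-plane, and successive zeros of $v$ are at most $n/2$ steps apart. For $n=3$ this contradicts $|v|=1$. For $n\ge4$, applying (F3) between successive zeros gives $v^{\mathrm T}Kv\ge1$.

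Put $\Sigma=(\mathbf 1^{\mathrm T}v)^2$ and $\Sigma_*=2n/(n+2)$, so that $(1+2/n)(1-\Sigma_*/n)=1$. If $\Sigma>\Sigma_*$, then $q(v)>0$. This covers $n=4$, where opposite sides are equal and hence $\Sigma\ge2$.

Now let $n\ge5$ and $\Sigma\le\Sigma_*$. Since $2\sum_jv_jv_{j+1}\le\Sigma-1$,
$$q(v)\ge\frac{3-\Sigma}{4\sin^2(\pi/n)}-\Big(1+\frac2n\Big)\Big(1-\frac\Sigma n\Big).$$
The right side decreases in $\Sigma$, and at $\Sigma_*$ it equals
$$\frac{n+6}{4(n+2)\sin^2(\pi/n)}-1 .$$
This is positive, because $4\sin^2(\pi/n)\le1$ for $n\ge6$ and $4\sin^2(\pi/5)<1.39<11/7$. $\blacksquare$

**Theorem 3.** Let $w=1$, $d\ge2$ and $\beta\ge0$. Let $\tilde R$ be the process in (F2) with $\lambda=\sqrt n\beta$ and $\tilde R_0=R_0$. Then, almost surely, $\zeta=\infty$ and
$$\ell_j(\tau)-\frac{2a}{\sqrt n}\tilde R(\tau)\longrightarrow0\quad\text{as }\tau\to\infty,\ \text{ for every }j .$$
If $\beta>0$, the vector of side lengths converges in law to $\ell_\infty\mathbf 1$, where $\ell_\infty$ has the Gamma distribution with shape $d$ and mean $ad/(n\beta)$.

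*Proof.* On $[0,\zeta)$ the difference $u=R-\tilde R$ satisfies
$$\dot u=-\frac{d-1}{2R\tilde R}\,u+\frac{(d-1)J}{2R},\qquad u(0)=0. \tag{20}$$
The last term is nonnegative, and its integral is bounded by (18) with $\alpha=1$. Hence
$$\tilde R\le R\le\tilde R+C. \tag{21}$$

We first exclude collisions. By (3) and (14),
$$\mathrm d\ell=\big(a^2(K-I)y-a(b-a)\bar y\mathbf 1-2a\beta\mathbf 1\big)\mathrm d\tau-\frac{2a}{\sqrt n}\mathbf 1\,\mathrm dB .$$
Fix a small $\epsilon>0$, and let $\tau_\epsilon$ be the exit time of $L$ from $(\epsilon,1/\epsilon)$. Until then, every term of $\Psi=-\sum_j\log(\epsilon\ell_j)$ is nonnegative. The Itô drift of $\Psi$ is
$$-a^2y^{\mathrm T}Ky+a^2\Big(1+\frac2n\Big)|y|^2+a(b-a)n\bar y^2+2a\beta n\bar y .$$
The condition $d\ge2$ means $b\le-2a/n$, so this drift is at most $-a^2q(y)+2a\beta n\bar y$. By Lemma 5 it is bounded above until $\tau_\epsilon$. Thus $\mathbb E\Psi(T\wedge\tau_\epsilon\wedge\zeta_r)\le C$ with $C$ independent of $r$, and
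$$\mathbb P(\zeta_r\le T\wedge\tau_\epsilon)\le\frac C{\log(1/(\epsilon r))}\longrightarrow0\quad\text{as }r\to0 .$$
On the event $\zeta\le T$, (21) and (F2) show that $L$ stays in $(\epsilon,1/\epsilon)$ on $[0,\zeta)$ for some rational $\epsilon>0$. That event therefore has probability zero for every $T$.

By (21) and (F2), $\int_0^\infty R^{-2}\,\mathrm d\tau=\infty$ almost surely. Then (18) gives $D\to0$, so $\ell_j-\bar\ell\to0$. In (20), the damping coefficient is at least $(d-1)/(2R^2)$ and the forcing is integrable, so $u\to0$. Since $\bar\ell=2aR/\sqrt n$, the almost sure limit follows. The limit in law follows from it and (F2). $\blacksquare$

## V. Applications

### A. The Sign Law

Consider (6) with $\beta=0$. Let the noise have an even $C^2$ density $f$ with $f(0)>0$ and compact support in $\{|\nu|<\min(\kappa,\pi-\kappa)\}$. For $\vartheta$ near $\kappa$, the sign in (6) equals $\operatorname{sgn}(\vartheta+\nu-\kappa)$. It differs from $\operatorname{sgn}\nu$ with probability $O(|\vartheta-\kappa|)$, and
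$$\mu(\vartheta)=4\sin(\vartheta/2)\int_0^{\vartheta-\kappa}f(u)\,\mathrm du .$$
Assumption 2 therefore holds, with
$$\eta=h\sin\kappa,\qquad b=\frac1a,\qquad d=1-\frac n2\cot^2\frac\kappa2<1 .$$
None of these numbers involves $f$. A more accurate sensor changes neither the limit nor its time scale.

**Corollary 1.** For this law and every $z^0\in\mathcal M$, convex or not, $\zeta<\infty$ almost surely. For all $r,T>0$,
$$\liminf_{h\to0}\ \mathbb P\Big(\text{two neighbors in (5) come within distance }r\text{ by time }\frac T{h\sin^2\kappa}\Big)\ge\mathbb P(\zeta\le T).$$
If $w=1$ and $n\ge4$, then
$$\mathbb E\zeta\le\frac{L_0^2}{2n\,\big(n-2\tan^2(\pi/n)\big)},$$
with equality for a regular polygon. For every rectangle, $\mathbb E\zeta$ equals the initial area $A_0$.

*Proof.* All claims but the last follow from Theorems 1 and 2. For a rectangle, $a=b=1$ and $d=-1$, and
$$\mathrm d\ell_1=-y_2\,\mathrm d\tau-\mathrm dB,\qquad \mathrm d\ell_2=-y_1\,\mathrm d\tau-\mathrm dB .$$
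Hence $\ell_1\ell_2+\tau$ is a local martingale. It has an integrable bound by Theorem 2(ii). Stop it at $\zeta_r$ and let $r\to0$. $\blacksquare$

In physical time, the limit thus gives a rectangle the mean lifetime $A_0/h$.

**Remark 2.** If the same noisy angle is also used in the factor $2\sin(\vartheta/2)$ of (6), then $\mu(\kappa)=2\cos(\kappa/2)\,\mathbb E\sin(|\nu|/2)>0$, and Assumption 2 fails. The mean velocity on $\mathcal M$ is then a fixed positive multiple of $X$, which already shrinks every side at a constant rate. This is a first-order effect of the kind studied in [9], [10]. Corollary 1 shows that collisions persist when it is absent.

### B. A One-bit Law That Selects Shape and Size

Let $w=1$, and let $\nu$ be Gaussian with mean $0$ and known variance $\sigma^2$. Choose $d\ge2$ and a desired side length $\ell^*>0$. Set
$$b=-\frac{2a(d-1)}n,\qquad \beta=\frac{ad}{n\ell^*},\qquad F(\vartheta,\nu)=1_{\{\vartheta+\nu>\kappa+b\sigma^2\}}-\mathbb P(\nu>b\sigma^2). \tag{22}$$
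For small $h$, each vehicle compares its measured angle with a threshold and then moves inward or outward at one of two fixed speeds. With $f$ the Gaussian density, $\mu(\kappa)=0$ and $\mu'(\vartheta)=f(\kappa+b\sigma^2-\vartheta)$. Hence Assumption 2 holds and $\mu''(\kappa)/\mu'(\kappa)=b$, in agreement with (4).

**Corollary 2.** Under (22), for every convex equiangular $z^0$ and every $\epsilon>0$, the sampled system (5) satisfies
$$\liminf_{\tau\to\infty}\ \liminf_{h\to0}\ \mathbb P\Big(\max_j\big|\ell_j(z^{\lfloor\tau/\eta^2\rfloor})-\ell^*\big|<\epsilon\ell^*\Big)\ge1-\frac1{d\epsilon^2}.$$

*Proof.* By Theorem 3, $\zeta=\infty$ almost surely, so Theorem 1 gives $z^{\lfloor\tau/\eta^2\rfloor}\to Z(\tau)$ in law for each $\tau$. The variable $\ell_\infty$ of Theorem 3 has mean $\ell^*$ and variance $(\ell^*)^2/d$. Chebyshev's inequality completes the proof. $\blacksquare$

The vehicles are identical and use no memory, communication, common orientation or range measurement. The unit of length enters through the known size of a step. The method is slow, and it needs the mean command to be calibrated to within $o(h)$.

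## VI. Conclusions

For equiangular rings, the noisy steps of an unbiased bisector law accumulate, as the sampling period vanishes, into a randomly forced crystalline curvature flow. For convex rings, one Bessel dimension decides whether this limit collides or becomes regular. The limit of the sign law collides, whereas a calibrated change of its threshold and speeds controls both shape and size.

The proofs use equal target angles and exact steering along the bisectors. Unequal angles, noise in the direction of a step, and estimates uniform in time for fixed $h$ remain open.

## References

[1] S. Zhao, F. Lin, K. Peng, B. M. Chen, and T. H. Lee, "Finite-time stabilization of circular formations using bearing-only measurements," arXiv:1303.2409, 2013.

[2] S. Zhao, F. Lin, K. Peng, B. M. Chen, and T. H. Lee, "Distributed control of angle-constrained cyclic formations using bearing-only measurements," *Systems & Control Letters*, vol. 63, pp. 12–24, 2014.

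[3] M. Basiri, A. N. Bishop, and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, 2010.

[4] L. Chen, M. Cao, C. Li, X. Cheng, and Y. Kapitanyuk, "Multi-agent formation control using angle measurements," in *Proc. American Control Conference*, 2019.

[5] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542, 2019.

[6] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automatic Control*, vol. 61, pp. 1255–1268, 2016.

[7] N. P. K. Chan, B. Jayawardhana, and H. Garcia de Marina, "Angle-constrained formation control for circular mobile robots," arXiv:2005.04694, 2020.

[8] Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, "Relaxed bearing rigidity and bearing formation control under persistence of excitation," *Automatica*, vol. 141, 2022.

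[9] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[10] "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[11] S. Angenent and M. E. Gurtin, "Multiphase thermomechanics with interfacial structure 2. Evolution of an isothermal interface," *Arch. Rational Mech. Anal.*, vol. 108, 1989.

[12] J. E. Taylor, "Motion of curves by crystalline curvature, including triple junctions and boundary points," *Proc. Sympos. Pure Math.*, vol. 54, 1993.

[13] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[14] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. ICLR*, 2022.

[15] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

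[16] A. Chambolle and M. Novaga, "Existence and uniqueness for planar anisotropic and crystalline curvature flow," arXiv:1302.2216, 2013.

[17] H. Ishii and T. Mikami, "A two-dimensional random crystalline algorithm for Gauss curvature flow," *Adv. Appl. Probab.*, vol. 34, pp. 491–504, 2002.

[18] M. Arnaudon, K. Coulibaly-Pasquier, and L. Miclo, "The stochastic renormalized curvature flow for planar convex sets," *Electron. J. Probab.*, vol. 29, article 183, 2024.

[19] M. Gage and R. S. Hamilton, "The heat equation shrinking convex plane curves," *J. Differential Geom.*, vol. 23, 1986.

[20] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[21] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
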